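# A Short Convergence Proof for the Mixed Line Search Quasi-Newton Method in Second-Order Cone Programming under Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firstly, we recall the smoothing Broyden method of Gui, Hu, and Zhu for linear second-order cone programming. Secondly, we give a short proof that an infinite sequence generated by the method converges superlinearly to the unique solution. We assume that, in a uniform neighborhood of the iterates, the Jacobian is Lipschitz continuous and the map has a Lipschitz inverse. This is less than the original proof uses. One telescoping inequality shows directly that the steps are summable, which removes the averaging, subsequence, and counting arguments of earlier proofs. Finally, we show by examples that the original statement, which lists only a full row rank condition, is false without a further assumption.

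## 1. Introduction

Linear second-order cone programming (SOCP) concerns the pair of problems

$$
\begin{array}{llll}
\textit{Primal} & & \textit{Dual} & \\
\min & c^Tx & \max & b^Ty\\
\text{s.t.} & Ax=b,\ x\in K, & \text{s.t.} & A^Ty+z=c,\ z\in K,
\end{array}\tag{1}
$$

where $A\in R^{m\times n}$ and $K$ is a product of cones of the form $\{(x_0;\bar x): x_0\ge\|\bar x\|\}$. These problems can be solved by interior point methods [1], or by writing the optimality conditions as equations with the help of a smoothing function [2].

In [3], Gui, Hu, and Zhu applied Broyden's method [4] to such a system $F(u)=0$. Their line search mixes the rule of Griewank [5] with that of Li and Fukushima [6]. Their main result [3, Theorems 11 and 13] states that the iterates converge superlinearly to the unique solution if $A$ has full row rank.

With that hypothesis alone the result is false (Section 5). The proof in [3] also relies on four properties of $F$: a level set is bounded, $F'$ is Lipschitz continuous, $F'$ is nonsingular on the level set, and $\|F(u)-F(v)\|\ge t\|u-v\|$ for some $t>0$ (see [3, Propositions 3 and 4 and (31)–(34)]). None of these follows from the rank condition, so they must be read as assumptions. We prove all the conclusions of both theorems using only the second and the fourth, and only near the iterates. We also derive the fourth from the other three.

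The closest earlier results are those of Griewank [5] and Li and Fukushima [7], who proved global and superlinear convergence of Broyden-like methods with their respective line searches. The analysis in [3], like the later one in [8], follows [7] and passes twice through the relative secant errors $\xi_k$. In the first pass, square summability of the steps shows that the averages of $\xi_k^2$ tend to zero, and a subsequence argument gives convergence. A count of the iterations with small $\xi_k$ then gives a linear rate, and hence summable steps. The second pass gives $\xi_k\to0$.

We replace this chain by Lemma 4. An elementary residual inequality bounds the length of the path by the secant errors, and the update formula bounds the secant errors by the length of the path. Substituting one bound in the other shows that both are finite.

The remaining ingredients are known, and we prove them in full. Lemma 3 is as in [3, 7]. Identity (17) is the classical Frobenius norm identity for Broyden's update [9], and (18) is a finite-sum form of the estimate behind [7, Lemma 2.6]. The passage from $\xi_k\to0$ to superlinear convergence follows Dennis and Moré [10], and Proposition 2 uses a standard global inversion argument (cf. [11]). Telescoping and absorbing are also familiar from finite length proofs in other settings [12]. To our knowledge, the use of the residual inequality (15) together with (18) is new. Our description of [7] relies on the accounts in [3, 8], and we have not compared the argument with the full text of [5].

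## 2. Preliminaries and Algorithm

In this section, we set up the nonlinear system and state the algorithm of [3].

On each block, the Jordan product is $x\circ z=(x^Tz;\,x_0\bar z+z_0\bar x)$, with identity $e=(1;0)$. Write $x^2=x\circ x$. Every element of $K$ has a unique square root in $K$, which depends continuously on it. The smoothed Fischer-Burmeister function is defined blockwise by

$$\varphi(x,z,\mu)=x+z-\sqrt{x^2+z^2+2\mu^2e}. \tag{2}$$

We use one fact from [2]: $\varphi(x,z,0)=0$ if and only if $x,z\in K$ and $x^Tz=0$. With $u=(x,y,z,\mu)$, the optimality conditions of (1) therefore become

$$F(u):=\bigl(Ax-b,\ A^Ty+z-c,\ \varphi(x,z,\mu),\ \mu\bigr)=0. \tag{3}$$

**Proposition 1.** *The solution set of (3) is convex.*

*Proof.* The linear equations in (3) give $x^Tz=c^Tx-b^Ty$. Hence the solution set is described by linear equations and the conditions $x,z\in K$. □

For an iterate $u_k$, write $F_k=F(u_k)$ and $r_k=\|F_k\|$. Three tests are applied along a direction $d_k$. The unit step test is

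$$\|F(u_k+d_k)\|\le\lambda r_k-\sigma_3\|d_k\|^2. \tag{4}$$

Griewank's test is

$$q_k(\alpha):=-\frac{F_k^T\bigl(F(u_k+\alpha d_k)-F_k\bigr)}{\|F(u_k+\alpha d_k)-F_k\|^2}\ge\frac12+\varepsilon, \tag{5}$$

which counts as failed if the denominator vanishes. By expanding the square, we see that (5) implies

$$\|F(u_k+\alpha d_k)\|^2\le r_k^2-2\varepsilon\|F(u_k+\alpha d_k)-F_k\|^2. \tag{6}$$

The Li-Fukushima test is

$$\|F(u_k+\alpha d_k)\|^2\le(1+\eta_k)r_k^2-\sigma_1\alpha^2r_k^2-\sigma_2\alpha^2\|d_k\|^2. \tag{7}$$

The switch from (5) to (7) is governed by $f_k(\alpha)=(\|F(u_k+\alpha d_k)\|^2-r_k^2)/\alpha$.

**Algorithm A** (see [3]).

*Step 0.* Take $\lambda,\delta\in(0,1)$, $\varepsilon\in(0,1/6)$, $\sigma_1,\sigma_2,\sigma_3,\varepsilon_0>0$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Take a point $u_0$ and a square matrix $B_0$, and put $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise, find $d_k$ with

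$$B_kd_k=-F_k. \tag{8}$$

*Step 2.* If (4) holds, put $\alpha_k=1$ and skip Step 3.

*Step 3.* Try $\alpha=1,\delta,\delta^2,\dots$ in turn until $\alpha_k$ is chosen. If $\alpha$ passes (5), put $\alpha_k=\alpha$. If it fails (5) and $|f_k(\alpha)|\le\varepsilon_0$, take for $\alpha_k$ the largest of $1,\delta,\delta^2,\dots$ that passes (7).

*Step 4.* Put $s_k=\alpha_kd_k$, $u_{k+1}=u_k+s_k$, $y_k=F_{k+1}-F_k$, and

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{9}$$

Increase $k$ by one and return to Step 1.

As in [3], the convergence results concern an infinite sequence $\{u_k\}$ generated by the algorithm. We fix such a sequence through the end of Section 4. Then $r_k>0$ and $s_k\ne0$ for all $k$. Only two properties of the step lengths are needed.

**(P1)** The step $\alpha_k\in(0,1]$ passes (5) or (7), or else $\alpha_k=1$ and (4) holds. In every case,

$$r_{k+1}^2\le(1+\eta_k)r_k^2. \tag{10}$$

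**(P2)** If $\alpha_k<1$, then (4) fails, and $\alpha_k/\delta$ fails at least one of (5) and (7).

## 3. Global Convergence

In this section, we state the hypotheses and prove that the iterates converge to the solution. The Frobenius norm is denoted by $\|\cdot\|_F$. The hypothesis listed in [3] is (H1), and the one we use is (H2).

**(H1)** The rows of $A$ are linearly independent.

**(H2)** There are constants $\rho,L,t>0$ and an open set $U$, containing the ball of radius $\rho$ about $u_k$ for all large $k$, such that $F$ is differentiable on $U$ and, for all $u,v\in U$,

$$\|F'(u)-F'(v)\|_F\le L\|u-v\|, \tag{11}$$

$$\|F(u)-F(v)\|\ge t\|u-v\|. \tag{12}$$

These are local forms of inequality (28) and the left half of inequality (31) in [3]. We assume neither that the iterates are bounded nor that a solution exists, and $B_0$ need not approximate a Jacobian. Hypothesis (H2) implies (H1), because $F$ is constant in the direction $(0,y,0,0)$ when $A^Ty=0$.

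Call a point *regular* if $F'$ exists and is Lipschitz continuous near it and is nonsingular at it. The next proposition shows that the standing assumptions of [3] imply (H2), even with inequality (31) of that paper left out. It plays no other part in the proof.

**Proposition 2.** *If $\Omega=\{u:\|F(u)\|^2\le e^{\eta}r_0^2\}$ is bounded and all its points are regular, then (H2) holds.*

*Proof.* Let $U$ be the interior of the compact set $\Omega$. By (10), $r_k^2\le(1+\eta_0)e^{\eta-\eta_0}r_0^2<e^\eta r_0^2$. So the iterates lie in a compact subset of $U$, which gives $\rho$. A locally Lipschitz map is Lipschitz on a compact set, which gives (11).

Write $\Omega=F^{-1}(D)$, where $D$ is a closed ball about $0$. By the inverse function theorem and compactness, each $w\in D$ has finitely many preimages. Every nearby point of $D$ has exactly one preimage near each of these and, by compactness, no others. The number of preimages is thus constant on $D$. At $w=0$ it is at most one by Proposition 1, so $F$ is injective on $\Omega$.

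If (12) failed for every $t>0$, there would be convergent sequences $v_j\ne v_j'$ in $\Omega$ with $\|F(v_j)-F(v_j')\|/\|v_j-v_j'\|\to0$. Their limits would agree by injectivity, and $F'$ would be singular at the common limit. □

**Lemma 3.** *If (H2) holds, then $\sum_k\|s_k\|^2<\infty$.*

*Proof.* Put $a_k=(1+\eta_k)r_k$ and $M=e^\eta r_0$. By (10), $r_{k+1}\le a_k\le M$. Let $k$ be large. If $\alpha_k$ passes (5) or (7), then (6) with (12), or (7), gives

$$\min\{2\varepsilon t^2,\sigma_2\}\|s_k\|^2\le a_k^2-r_{k+1}^2\le2M(a_k-r_{k+1}).$$

Otherwise, (4) gives $\sigma_3\|s_k\|^2\le a_k-r_{k+1}$. So for some fixed $\sigma>0$,

$$\sigma\|s_k\|^2\le a_k-r_{k+1}\le r_k-r_{k+1}+M\eta_k.$$

Summing over $k$ proves the lemma. □

By Lemma 3, the segment from $u_k$ to $u_{k+1}$ lies in $U$ for all large $k$. For these $k$, define

$$G_k=\int_0^1F'(u_k+\theta s_k)\,d\theta,\qquad \xi_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|}=\frac{\|(G_k-B_k)d_k\|}{\|d_k\|}, \tag{13}$$

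where the last equality holds because $y_k=G_ks_k$. The following lemma is the main step.

**Lemma 4.** *If (H2) holds, then $\sum_k\|s_k\|<\infty$ and $\sum_k\xi_k^2<\infty$.*

*Proof.* Choose $p$ so large that the segments lie in $U$ for $k\ge p$ and

$$\tau:=\Bigl(\sum_{k\ge p}\|s_k\|^2\Bigr)^{1/2}\le\frac{t}{4L}.$$

For $k\ge p$, put $S_k=\sum_{j=p}^k\|s_j\|$ and $X_k=(\sum_{j=p}^k\xi_j^2)^{1/2}$, and put $X_{p-1}=0$.

We first bound $S_k$ by $X_k$. By (8), $B_ks_k=-\alpha_kF_k$, so

$$y_k=-\alpha_kF_k+(y_k-B_ks_k),\qquad F_{k+1}=(1-\alpha_k)F_k+(y_k-B_ks_k).$$

Taking norms and using (12) and $0<\alpha_k\le1$, we get

$$t\|s_k\|\le\alpha_kr_k+\xi_k\|s_k\|,\qquad r_{k+1}\le(1-\alpha_k)r_k+\xi_k\|s_k\|. \tag{14}$$

When these are added, $\alpha_k$ cancels:

$$t\|s_k\|\le r_k-r_{k+1}+2\xi_k\|s_k\|. \tag{15}$$

Summation and the Cauchy-Schwarz inequality give

$$tS_k\le r_p+2\tau X_k. \tag{16}$$

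We next bound $X_k$ by $S_k$. By (9), $B_{k+1}-G_k=(B_k-G_k)(I-s_ks_k^T/\|s_k\|^2)$. The last factor is an orthogonal projection, so Pythagoras' theorem, applied to each row, gives

$$\|B_{k+1}-G_k\|_F^2+\xi_k^2=\|B_k-G_k\|_F^2. \tag{17}$$

Hence

$$P_k:=\bigl(\|B_k-G_k\|_F^2+X_{k-1}^2\bigr)^{1/2}=\bigl(\|B_{k+1}-G_k\|_F^2+X_k^2\bigr)^{1/2}.$$

Replacing $G_k$ by $G_{k+1}$ in the last expression gives $P_{k+1}$. By the triangle inequality,

$$P_{k+1}-P_k\le\|G_{k+1}-G_k\|_F\le\frac L2\bigl(\|s_k\|+\|s_{k+1}\|\bigr),$$

where the second bound follows from (11) by comparing both matrices with $F'(u_{k+1})$. Therefore

$$X_k\le P_k\le P_p+LS_k. \tag{18}$$

Substitute (18) in (16). Since $2\tau L\le t/2$, we obtain $tS_k/2\le r_p+2\tau P_p$. So $S_k$ is bounded, and by (18) so is $X_k$. □

**Lemma 5.** *If (H2) holds, then $\{u_k\}$ converges to a point $u^*\in U$, and $\|d_k\|=O(r_k)$. Moreover, for any numbers $\beta_k>0$ with $\beta_kd_k\to0$,*

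$$F(u_k+\beta_kd_k)=(1-\beta_k)F_k+o(\beta_kr_k). \tag{19}$$

*Proof.* By Lemma 4, $\xi_k\to0$ and $\{u_k\}$ has a limit $u^*$. This limit lies in $U$, since it is eventually within distance $\rho$ of $u_k$. Dividing the first inequality of (14) by $\alpha_k$ gives $(t-\xi_k)\|d_k\|\le r_k$, so $\|d_k\|=O(r_k)$.

Put $J=F'(u^*)$. Then $G_k\to J$, and (8) and (13) give

$$\|Jd_k+F_k\|=\|(J-B_k)d_k\|\le(\|J-G_k\|_F+\xi_k)\|d_k\|=o(r_k).$$

Since $F'$ is continuous at $u^*$, we also have $F(u_k+\beta_kd_k)=F_k+\beta_kJd_k+o(\beta_k\|d_k\|)$. These two relations give (19). □

**Theorem 6.** *Let $\{u_k\}$ be an infinite sequence generated by Algorithm A, and assume (H2). Then (3) has exactly one solution, and the whole sequence converges to it.*

*Proof.* Suppose that $F(u^*)\ne0$. Since

$$\alpha_kr_k=\|B_ks_k\|\le\|y_k\|+\xi_k\|s_k\|\to0,$$

we have $\alpha_k\to0$. Put $\beta_k=\alpha_k/\delta$. Then $\beta_k\to0$ and $\beta_kd_k=s_k/\delta\to0$, so (19) gives

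$$q_k(\beta_k)=\frac{1+o(1)}{\beta_k}\to\infty,\qquad \|F(u_k+\beta_kd_k)\|^2=r_k^2-(2+o(1))\beta_kr_k^2.$$

The terms subtracted in (7) are $O(\beta_k^2r_k^2)$. Thus $\beta_k$ passes both (5) and (7) for large $k$, contrary to (P2). Hence $F(u^*)=0$.

By (12), $u^*$ is an isolated solution. By Proposition 1, it is the only one. □

## 4. Local Superlinear Convergence

In this section, we obtain the rate of convergence by applying (19) to the unit step.

**Theorem 7.** *Let $\{u_k\}$ be an infinite sequence generated by Algorithm A, and assume (H2). Then $\alpha_k=1$ for all large $k$, and the convergence to the unique solution $u^*$ of (3) is superlinear:*

$$\|u_{k+1}-u^*\|=o(\|u_k-u^*\|).$$

*Proof.* By Theorem 6 and Lemma 5, $r_k\to0$ and $d_k\to0$. So (19) applies with $\beta_k=1$ and gives $\|F(u_k+d_k)\|=o(r_k)$. Also, $\|d_k\|^2=O(r_k^2)=o(r_k)$. Hence (4) holds for large $k$, so that $\alpha_k=1$ and $r_{k+1}=o(r_k)$. By (12) and the differentiability of $F$ at $u^*$,

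$$t\|u_{k+1}-u^*\|\le r_{k+1}=o(r_k)=o(\|u_k-u^*\|).\qquad\square$$

## 5. Examples

In this section, we show that (H1) cannot take the place of (H2).

First, $\varphi(0,0,\mu)=-\sqrt2\,|\mu|e$, so $F$ is never differentiable at the origin. The Lipschitz condition on $F'$, asserted on the whole space in [3, Proposition 4], therefore has to be localized as in (H2) or Proposition 2.

In both examples below, $m=n=1$, $K=[0,\infty)$, $A=1$, and $c=0$. Then (H1) holds, and

$$F(u)=\Bigl(x-b,\ y+z,\ x+z-\sqrt{x^2+z^2+2\mu^2},\ \mu\Bigr).$$

We write $v=(0,-1,1,0)^T$ and $w=(0,0,1,0)^T$.

*Example 8.* Let $b=-1$, so that (3) has no solution. We check that the algorithm can still generate an infinite sequence with nonsingular matrices. On the line $u=(-1,-z,z,0)$ we have $F(u)=g(z)w$, where $g(z)=z-1-\sqrt{1+z^2}$ is strictly increasing and less than $-1$. Choose $u_0$ on this line and a nonsingular $B_0$ with $B_0v=w$.

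Suppose that $u_k$ is the point of the line with parameter $z_k$, that $B_k$ is nonsingular, and that $B_kv=\gamma_kw$ with $\gamma_k>0$. Then $d_k$ is a positive multiple of $v$, so $u_k+d_k$ has a parameter $z'>z_k$. Since $g(z_k)<g(z')<0$,

$$q_k(1)=\frac{-g(z_k)}{g(z')-g(z_k)}>1,$$

and hence $\alpha_k=1$. By (9), $B_{k+1}v=\gamma_{k+1}w$ with $\gamma_{k+1}=(g(z')-g(z_k))/(z'-z_k)>0$, and $\det B_{k+1}=(\gamma_{k+1}/\gamma_k)\det B_k\ne0$.

By induction, the sequence is infinite and $r_k>1$ for all $k$. So Theorems 11 and 13 of [3] are false under (H1) alone.

*Example 9.* Let $b=1$. Both problems in (1) are strictly feasible, and (3) has the unique solution $(1,0,0,0)$. Every point with $x\ne0$ is regular, because $F$ is smooth there and $|\det F'|=\partial\varphi/\partial z>0$. However, $F=(-1,0,0,0)$ on the whole ray $\{zv:z\ge0\}$.

Take $u_0=v$. Then $\Omega$ contains this ray, so $\Omega$ is unbounded, $F'(v)$ is singular, and (12) fails on $\Omega$. Take also a nonsingular $B_0$ with $B_0v=-F_0$. Then $d_0=v$, $F_1=F_0$, and $B_1=B_0(I-vv^T/2)$. Equation (8) for $k=1$ becomes $(I-vv^T/2)d_1=v$. It has no solution, since its left side is orthogonal to $v$. Thus the algorithm can break down even when the solution is unique and regular.

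The same problem shows that our hypotheses can be met. If $F(u)=(h_1,h_2,h_3,h_4)$ has norm at most $1/4$, then

$$x=1+h_1,\qquad \mu=h_4,\qquad y=h_2-z,\qquad (x-h_3)(z-h_3)=h_4^2+\tfrac12h_3^2,$$

with $x\ge3/4$ and $x-h_3\ge1/2$. These points $u$ form a bounded set of regular points. Hence Proposition 2 applies whenever $e^{\eta/2}r_0\le1/4$, whatever the matrix $B_0$.
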